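# How many ordinary samples is a conditional sample worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Ron and Servedio showed that the distance to uniformity of a distribution over $[N]$ can be estimated with a constant number of conditional samples, although the task requires $\Theta(N/\log N)$ ordinary samples. We ask whether conditioning can ever save more than this.

For tolerant problems it cannot. We prove that every problem solvable with constant tolerance by $q$ adaptive conditional queries, on arbitrary sets, is solvable with $O(qN/\log N)$ ordinary samples. No symmetry or additivity is assumed. The simulation uses the conditional algorithm as a black box: it runs the algorithm on subsamples of the data and extrapolates the acceptance probability to a larger sample.

We show that this bound is tight for all $q$ from a constant up to $\log N$, already for pair queries. Tolerance cannot be dropped: we exhibit a property that is testable with $O(1)$ conditional queries and requires $\Omega(N)$ ordinary samples.

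## 1 Introduction

### 1.1 Background: what conditioning can save

In the standard model of distribution testing, an algorithm receives independent draws from an unknown distribution $D$ over $[N]$. Canonne, Ron and Servedio [CRS15] and, independently, Chakraborty, Fischer, Goldhirsh and Matsliah [CFGM16] introduced a stronger oracle, $\mathsf{COND}_D$. Given a set $S\subseteq[N]$, it returns a draw from $D$ conditioned on $S$. Its restriction to pairs and to $S=[N]$ is called $\mathsf{PCOND}_D$.

The savings can be very large. The largest in [CRS15] is for estimating the distance to uniformity. At constant accuracy this takes $O(1)$ $\mathsf{PCOND}$ queries, but $\Theta(N/\log N)$ ordinary samples [VV11a, VV11b]. Later work sharpened the conditional complexity of this and other individual problems; see, for example, [FJO+15, Nar21, Kam26].

### 1.2 From conditional samples back to ordinary samples

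We consider a question about the model as a whole.

> *If a problem can be solved with $q$ conditional queries, how many ordinary samples can it require? In particular, is distance to uniformity an extremal example?*

The answer depends on whether the conditional algorithm withstands small perturbations of its input.

**Definition 1.** A *problem* over $[N]$ is a pair $(\mathcal Y,\mathcal N)$ of disjoint sets of distributions. An algorithm *solves* it if, with probability at least $2/3$, it outputs ACCEPT on each $D\in\mathcal Y$ and REJECT on each $D\in\mathcal N$. It solves the problem *with tolerance $\eta$* if these guarantees extend to all distributions within total variation distance $\eta$ of $\mathcal Y$ and of $\mathcal N$, respectively.

**Motivation and discussion.** Definition 1 covers tolerant testing and distance estimation for arbitrary properties. An algorithm that separates distance at most $\epsilon_1$ from distance at least $\epsilon_2$ solves the problem "at most $\epsilon_1-\eta$ versus at least $\epsilon_2+\eta$" with tolerance $\eta$.

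There are two obvious ways to run a tolerant algorithm with ordinary samples. We can learn $D$ to accuracy $\eta$, which takes $O(N/\eta^2)$ samples. Or we can mix $D$ with a little of the uniform distribution and use rejection sampling, which takes $O(qN/\eta)$ samples. Neither bound is sublinear, even for constant $q$.

### 1.3 Our results

We determine the answer up to constant factors, as summarized in Table 1.

| Problems with a $q$-query $\mathsf{COND}$ algorithm | Our results | Previously known |
|---|---|---|
| Tolerant: every problem | $O(qN/\log N)$ | $O(N)$, by learning |
| Tolerant: hardest problem, $q_0\le q\le\log N$ | $\Omega(qN/\log N)$ | $\Omega(N/\log N)$ [CRS15, VV11a] |
| Not tolerant: hardest property, $q=O(1)$ | $\Omega(N)$ | $\Omega(N/\log N)$ [CRS15, VV11a] |

*Table 1: The number of ordinary samples needed. The tolerance and the distance parameter are small constants, and $q_0$ is an absolute constant.*

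**Removing the conditional oracle.** Our main result depends only on the size of the support, which may be an unknown subset of a much larger domain. One can always take $s=N$.

**Theorem 1.** *Let $q\ge1$, $s\ge2$ and $\eta\in(0,1)$. Suppose that a $q$-query $\mathsf{COND}$ algorithm $T$ solves $(\mathcal Y,\mathcal N)$ with tolerance $\eta$, and that every distribution in $\mathcal Y\cup\mathcal N$ has support size at most $s$. Then $(\mathcal Y,\mathcal N)$ can be solved with*
$$O\!\left(\frac{q\,s}{\eta^2\log s}\right)$$
*ordinary samples and $O(\sqrt s\log s)$ black-box executions of $T$.*

Thus distance to uniformity is extremal. Read in the other direction, the theorem says that any problem requiring $\Omega(N)$ samples requires $\Omega(\log N)$ conditional queries to solve with constant tolerance. It also turns constant-query estimators into $O(N/\log N)$-sample estimators (Corollary 7).

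**A matching lower bound.** The linear dependence on $q$ is necessary until the bound reaches the cost of learning.

**Theorem 2.** *There are absolute constants $\eta>0$ and $q_0$ such that the following holds whenever $q_0\le q\le\log N$. Some problem over $[N]$ is solved with tolerance $\eta$ by a $q$-query $\mathsf{PCOND}$ algorithm, and requires $\Omega(qN/\log N)$ ordinary samples.*

For small constant tolerance and $q\ge q_0$, the answer to our question is therefore $\Theta(N\min\{1,\,q/\log N\})$.

**Testing without tolerance.** An $\epsilon$-tester for a property $\mathcal P$ must accept the members of $\mathcal P$ and reject the distributions that are $\epsilon$-far from it. For such testers there is no general improvement over learning.

**Theorem 3.** *There is a property of distributions over $[N]$ that, for every fixed $\epsilon>0$ and all large $N$, has an $\epsilon$-tester making $\mathrm{poly}(1/\epsilon)$ $\mathsf{COND}$ queries, while testing it with $\epsilon=1/20$ requires $\Omega(N)$ ordinary samples.*

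#### 1.3.1 A high-level discussion of our algorithm

With $M=\Theta(s/\eta^2)$ samples we could run $T$ on the empirical distribution, and tolerance would guarantee the right answer. We have only $m=M/t$ samples, where $t\approx(\log s)/q$. Let $P(p)$ be the expected acceptance probability of $T$ on a sample of expected size $pm$. By discarding sample points we can experiment with values $p\le1$. We want $P(t)$, and two obstacles stand in the way.

First, we need a reason for $P$ to be smooth. A single conditional query may depend on the whole sample, so $P$ need not be a polynomial of low degree. We show instead that $P$ extends to the complex plane, with $|P(p)|\le(|p|/\mathrm{Re}\,p)^q$ in the right half-plane. It follows that $P(t)$ can be approximated from values on $[1/2,1]$ that are known to accuracy $2^{-O(qt)}$. For our choice of $t$, this accuracy is a small inverse power of $s$.

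Second, we have only one sample, and the acceptance probability on it need not be close to its expectation. For example, $T$ might always begin by querying the pair $\{1,2\}$. We therefore perform about $\sqrt s$ pilot runs and *freeze* every sample point that they draw. Frozen points are never discarded. The remaining points have small influence, and we show that they still form an exact Poisson sample from a slightly depleted copy of $D$. Tolerance absorbs the depletion.

### 1.4 Related work

For label-invariant problems with a constant gap, $O(N/\log N)$ samples suffice by the work of Valiant and Valiant [VV11a]. Hao and Orlitsky [HO19] obtain $O(N/(\epsilon^2\log N))$ for additive functionals $\sum_x f_x(D(x))$ with Lipschitz $f_x$. Theorem 1 replaces these structural assumptions by the existence of a conditional algorithm. It does not recover their dependence on the accuracy.

Extrapolating to a larger sample goes back to Good and Toulmin [GT56]. Orlitsky, Suresh and Wu [OSW16] showed that the number of unseen species can be extrapolated by a logarithmic factor. Our use of complex analysis follows work on population recovery and species estimation [MS13, PSW17, PW19]. In those works the target is an average or a sum of separate terms, whereas ours is the output of an adaptive algorithm.

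For strings, Fischer, Lachish and Vasudev [FLV15] and Dall'Agnol, Gur and Lachish [DGL21] convert constant-query testers into testers that see $n^{1-\Omega(1)}$ random coordinates. Our frozen set plays the role of their kernel of frequently queried coordinates. Their arguments use the fact that a query reads one coordinate, and a polynomial saving is impossible in our setting.

Our lower bounds use moment matching [RRSS09, WY16] and a variant of Špalek's dual polynomial for OR [Špa08]. Theorem 3 combines the Fischer–Fortnow idea of placing a proof in a negligible part of the input [FF06] with sparse linear systems as in [BOT02] and an encoding of strings as distributions as in [CFGM16].

## 2 Preliminaries

### 2.1 Definitions

Logarithms are base 2. For a nonnegative vector $v$ on $[N]$ we write $v(S)=\sum_{x\in S}v(x)$ and $|v|=v([N])$. We write $\mathrm{Poi}(v)$ for a vector of independent Poisson variables with means $v(x)$.

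A query with $D(S)=0$ makes the algorithm fail in [CRS15], and returns a uniform element of $S$ in [CFGM16]. We prove Theorem 1 for an oracle that answers such a query with a symbol $\bot$ and lets the algorithm continue. This oracle simulates both conventions. The algorithms in Theorems 2 and 3 never make such a query.

An *urn* is a finite set of distinguishable balls, each located at a point of $[N]$. To *run $T$ on an urn*, we answer each query $S$ by drawing, with replacement, a uniformly random ball located in $S$ and reporting its location. If there is no such ball, we answer $\bot$. The acceptance probability depends only on the urn's count vector $v$, and we denote it by $\mathrm{Acc}(v)$. For $v\ne0$ it is the acceptance probability of $T$ on the distribution $v/|v|$. We assume that $T$ always makes exactly $q$ queries.

### 2.2 Useful tools

We use two standard facts about Poisson samples; see [LP17].

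**Fact A (Poincaré inequality).** If $X\sim\mathrm{Poi}(\lambda)$ and $f$ is bounded, then
$$\mathrm{Var}\,f(X)\le\sum_x\lambda(x)\,\mathbb E\big(f(X+e_x)-f(X)\big)^2=\mathbb E\sum_xX(x)\big(f(X)-f(X-e_x)\big)^2 .$$

**Fact B (Mecke equation).** If $A$ is a Poisson process with finite non-atomic intensity measure $\Lambda$, and $g\ge0$ is measurable, then
$$\mathbb E\sum_{B\subseteq A}g(B,A\setminus B)=\sum_{j\ge0}\frac1{j!}\int\mathbb E\,g(\{b_1,\dots,b_j\},A)\;d\Lambda^j(b).$$

The lower bounds use two classical families of codes.

**Fact C (duals of Gilbert–Varshamov codes).** For every $\rho\in(0,1)$ there is $\delta\in(0,1)$ with the following property. For all large $k$ there is a nonempty set $\mathcal C\subseteq\{\pm1\}^k$ of size at most $2^{\rho k}$ such that $\mathbb E_{z\in\mathcal C}\prod_{i\in I}z_i=0$ whenever $1\le|I|\le\delta k$.

**Fact D ([Gal63]).** There is $\delta'>0$ such that, for all large $n$ divisible by 6, some $n\times(n/2)$ matrix over $\mathbb F_2$ has three ones in each row and has every set of at most $\delta'n$ rows linearly independent.

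Finally, we use two algorithms of Canonne, Ron and Servedio.

**Fact E ([CRS15]).** Identity to a known distribution can be $\epsilon$-tested with $\tilde O(1/\epsilon^4)$ $\mathsf{COND}$ queries. The distance to uniformity can be estimated to within $\pm\epsilon$ with $\tilde O(1/\epsilon^{20})$ $\mathsf{PCOND}$ queries. Both algorithms query only the whole domain and sets containing an earlier answer.

## 3 Some useful procedures

In this section $T$ is an arbitrary $q$-query algorithm. Tolerance is not needed until Section 4.

### 3.1 The procedure Freeze

Let $A$ be an urn, let $K\subseteq A$, and let $p\in[1/2,1]$.

> **Algorithm 1: Thinned-Run$(A,K,p)$**
> 1. Form an urn that contains all of $K$, and contains each ball of $A\setminus K$ independently with probability $p$.
> 2. Run $T$ on this urn and return its output.

> **Algorithm 2: Freeze$(A,R)$**
> 1. Perform $R$ independent executions of Thinned-Run$(A,\emptyset,1/2)$, called the *pilot runs*.
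> 2. Return the set $K$ of all balls drawn in answer to their queries.

Clearly $|K|\le qR$. Let $Z_p(A,K)$ denote the acceptance probability of Thinned-Run$(A,K,p)$.

**Lemma 1.** *Let $A$ have count vector $\mathrm{Poi}(mD)$, let $K=\mathrm{Freeze}(A,R)$, and let $w$ be the count vector of $K$. There is a random variable $\mathcal G$, which determines $w$ and a vector $\lambda$ with $0\le\lambda\le mD$, such that the following holds. Put*
$$P(p)=\mathbb E\,\mathrm{Acc}\big(w+\mathrm{Poi}(p\lambda)\big),\tag{1}$$
*where $w$ and $\lambda$ are held fixed in the expectation. Then:*

1. $\mathbb E\|mD-\lambda\|_1\le qR$;
2. $\mathbb E\big(Z_p(A,K)-P(p)\big)^2\le q4^q/R$ *for every $p\in[1/2,1]$.*

The variable $\mathcal G$ is used only in the analysis. We begin by showing that the pilot runs leave a Poisson sample behind.

**Claim 2.** *There is a random variable $\mathcal G$, which determines $w$ and a vector $0\le\lambda\le mD$, such that given $\mathcal G$ the count vector of $A\setminus K$ is distributed as $\mathrm{Poi}(\lambda)$.*

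**Proof.** Give each ball independent tags: a fair bit for each $r\in[R]$, and a uniform *priority* in $[0,1]$ for each $(r,i)\in[R]\times[q]$. Let the urn of the $r$-th pilot run consist of the balls whose $r$-th bit is 1. Answer its $i$-th query $S$ with the ball of least $(r,i)$-priority among those of this urn located in $S$. This implements Freeze exactly.

The tagged balls form a Poisson process with a finite non-atomic intensity $\Lambda$, and their priorities are almost surely distinct. Fix the coins of $T$ in all the pilot runs. For a finite set $B$ of tagged balls, let $\kappa(B)$ be the output of Freeze on $B$.

Let $H(B)$ be the region consisting of all possible tagged balls that would have displaced some answer in the execution on $B$. That is, a tagged ball is in $H(B)$ if, for some $(r,i)$, all of the following hold:

- it is located in the $i$-th query set of run $r$;
- its $r$-th bit is 1;
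- that query was answered by $\bot$ or by a ball of larger $(r,i)$-priority.

Induction over the queries shows that, for disjoint $B$ and $B'$,
$$\kappa(B\cup B')=B\quad\Longleftrightarrow\quad\kappa(B)=B\ \text{ and }\ B'\cap H(B)=\emptyset .$$
Indeed, under either condition the executions on $B$ and on $B\cup B'$ coincide.

For $\varphi\ge0$, apply Fact B to $g(B,B')=\mathbf 1[\kappa(B\cup B')=B]\,\varphi(B,B')$. A Poisson process is independent on $H(B)$ and on its complement, so
$$\mathbb E\,\varphi(K,A\setminus K)=\sum_{j\ge0}\frac1{j!}\int\mathbf 1[\kappa(B)=B]\;e^{-\Lambda(H(B))}\;\mathbb E\,\varphi\big(B,A\setminus H(B)\big)\,d\Lambda^j(B).$$
Thus, given $K=B$, the set $A\setminus K$ is a Poisson process with intensity $\Lambda$ restricted to the complement of $H(B)$.

Let $\mathcal G$ consist of the coins and the tagged set $K$. Let $\lambda(x)$ be the $\Lambda$-measure of the tagged balls located at $x$ and lying outside $H(K)$. Then $\lambda(x)\le mD(x)$, as required. ∎

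Next we show that a ball rarely drawn in a pilot run is rarely drawn in any thinned run. Let $h_a(K,p)$ be the probability that Thinned-Run$(A,K,p)$ draws the ball $a$ at least once, and put $h_a=h_a(\emptyset,1/2)$.

**Claim 3.** *For every urn $A$, every $K\subseteq A$, every $p\in[1/2,1]$ and every $a\in A$, we have $h_a(K,p)\le2^qh_a$.*

**Proof.** Fix the coins of $T$ and a possible sequence $\sigma$ of $q$ answers, each a ball or $\bot$. These determine the query sets $S_1,\dots,S_q$. Let $F$ be the event that all balls of $\sigma$ belong to the thinned urn, and let $v$ be that urn's count vector. Then
$$\Pr[\sigma]=\Pr[F]\cdot\mathbb E\Big[\prod_{i:\,\sigma_i\ne\bot}\frac1{v(S_i)}\prod_{i:\,\sigma_i=\bot}\mathbf 1[v(S_i)=0]\ \Big|\ F\Big].$$
In a pilot run $\Pr[F]\ge2^{-q}$, and in Thinned-Run$(A,K,p)$ it is at most 1. Conditioned on $F$ in both runs, the urns can be coupled so that the pilot urn is contained in the other. The product inside the expectation is nonincreasing in $v$. Hence $\Pr[\sigma]$ is at most $2^q$ times its value in a pilot run. Sum over all $\sigma$ containing $a$, and average over the coins. ∎

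**Proof of Lemma 1.** Take $\mathcal G$ from Claim 2. Then $\mathbb E|\lambda|=\mathbb E|A\setminus K|\ge m-qR$. Since $\lambda\le mD$, this gives Item 1.

A thinned Poisson sample is again Poisson, so $\mathbb E[Z_p(A,K)\mid\mathcal G]=P(p)$. For $a\in A\setminus K$, the thinned runs on $A$ and on $A\setminus\{a\}$ can be coupled to agree until the first of them draws $a$. Therefore
$$|Z_p(A,K)-Z_p(A\setminus\{a\},K)|\le h_a(K,p)\le2^qh_a .$$
Apply Fact A conditionally on $\mathcal G$, and then average over $\mathcal G$. This gives
$$\mathbb E\big(Z_p(A,K)-P(p)\big)^2\le4^q\,\mathbb E\sum_{a\in A}h_a^2\,\mathbf 1[a\notin K].$$
Given the untagged urn $A$, the ball $a$ escapes all pilot runs with probability $(1-h_a)^R$. We have $h(1-h)^R\le1/R$ on $[0,1]$, and $\sum_ah_a\le q$. So the right-hand side is at most $q4^q/R$. ∎

### 3.2 The procedure Extrapolate

We first bound the growth of the curve (1) in the complex plane.

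**Lemma 4.** *Let $w$ be a nonnegative integer vector and let $\lambda\ge0$. The function $P$ in (1) extends to an entire function satisfying*
$$|P(p)|\le\left(\frac{|p|}{\mathrm{Re}\,p}\right)^{q}\qquad\text{whenever }\mathrm{Re}\,p>0.\tag{2}$$

**Proof.** A randomized algorithm is a mixture of finitely many deterministic ones, so we may assume that $T$ is deterministic. Then $\mathrm{Acc}(v)$ is a sum, over accepting transcripts, of products of $q$ factors. An answer $x$ to a query $S\ni x$ contributes the factor
$$\int_0^\infty v(x)\,e^{-\tau v(S)}\,d\tau ,$$
which equals $v(x)/v(S)$ if $v(x)>0$ and equals 0 otherwise. An answer $\bot$ contributes $0^{v(S)}$, where $0^0=1$.

Consequently $\mathrm{Acc}(v)$ is an integral, against a nonnegative measure that does not depend on $v$, of functions
$$\prod_xv(x)^{k_x}\,z_x^{\,v(x)},\qquad z_x\in[0,1],\quad k_x\in\mathbb Z_{\ge0},\quad\sum_xk_x\le q .$$

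For $X\sim\mathrm{Poi}(\mu)$ and an integer $u\ge0$,
$$\mathbb E\big[(u+X)^kz^{u+X}\big]=z^u\,e^{-\mu(1-z)}\,\mathbb E\big[(u+\mathrm{Poi}(\mu z))^k\big].$$
The last expectation is a polynomial in $\mu$ of degree at most $k$ with nonnegative coefficients. Apply this in each coordinate, with $u=w(x)$ and $\mu=p\lambda(x)$. By Tonelli's theorem there are nonnegative measures $\nu_0,\dots,\nu_q$ on $[0,|\lambda|]$ such that
$$P(p)=\sum_{j=0}^qp^j\int e^{-pa}\,d\nu_j(a)\qquad(p>0).$$
These measures are finite because $P(1)\le1$, so the formula defines an entire function. With $r=\mathrm{Re}\,p>0$, we obtain
$$|P(p)|\le\sum_j|p|^j\int e^{-ra}\,d\nu_j(a)\le(|p|/r)^q\,P(r)\le(|p|/r)^q.\qquad∎$$

**Lemma 5.** *Let $t\ge2$ be an integer, let $J=10qt$, and let $p_j=(J+j)/(2J)$ for $j\in[J]$. There are real numbers $c_1,\dots,c_J$, depending only on $q$ and $t$, such that $\sum_j|c_j|\le22^J$ and every entire function satisfying (2) obeys*
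$$\Big|P(t)-\sum_{j=1}^Jc_jP(p_j)\Big|\le\frac1{50}.$$

**Proof.** Put $G(\zeta)=(1-\zeta)^qP(t(1-\zeta))$. On the unit circle $|1-\zeta|^2=2\,\mathrm{Re}(1-\zeta)$, so (2) gives $|G|\le2^q$ there.

Let $\zeta_j=1-p_j/t\in(0,1)$, and consider the Blaschke product
$$B(\zeta)=\prod_{j=1}^J\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$
It has modulus 1 on the unit circle, and $|B(0)|\le(1-\frac1{2t})^J\le e^{-5q}$. By the residue theorem,
$$\frac1{2\pi i}\oint_{|\zeta|=1}\frac{B(0)\,G(\zeta)}{\zeta\,B(\zeta)}\,d\zeta=P(t)-\sum_jc_jP(p_j),\qquad c_j=-\Big(\frac{p_j}t\Big)^q\frac{B(0)}{\zeta_jB'(\zeta_j)} .$$
The left-hand side has modulus at most $(2e^{-5})^q<1/50$.

To bound the coefficients, note that $|B(0)|\le\zeta_j$, that $1-\zeta_j\zeta_l\le2/t$, and that $|\zeta_j-\zeta_l|=|j-l|/(2Jt)$. Hence
$$|c_j|\le\frac1{|B'(\zeta_j)|}\le\prod_{l\ne j}\frac{1-\zeta_j\zeta_l}{|\zeta_j-\zeta_l|}\le\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}.$$
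Summing over $j$ gives $\sum_j|c_j|\le(8J)^{J-1}/(J-1)!\le(8e)^J\le22^J$. ∎

The procedure **Extrapolate** takes numbers $\hat Z_1,\dots,\hat Z_J$ and returns $\sum_jc_j\hat Z_j$.

## 4 Algorithms and lower bounds for tolerant problems

### 4.1 An $O(qN/\log N)$-sample algorithm

In this subsection we prove Theorem 1. Set
$$M=\Big(\frac{200}\eta\Big)^2s,\qquad t=\Big\lfloor\frac{\log s}{400q}\Big\rfloor .$$
Call a count vector $v$ *accurate* if $\|v-MD\|_1\le\eta M$. An accurate vector is nonzero and satisfies
$$\Big\|\frac v{|v|}-D\Big\|_1\le\Big|1-\frac{|v|}M\Big|+\Big\|\frac vM-D\Big\|_1\le2\eta .$$
By tolerance, it has $\mathrm{Acc}(v)\ge2/3$ if $D\in\mathcal Y$, and $\mathrm{Acc}(v)\le1/3$ if $D\in\mathcal N$.

If $t<2$, then $M=O(qs/(\eta^2\log s))$, and we can afford a sample $v\sim\mathrm{Poi}(MD)$. It satisfies $\mathbb E\|v-MD\|_1\le\sum_x\sqrt{MD(x)}\le\sqrt{sM}=\eta M/200$, so it is accurate with probability at least $199/200$. We output the majority of $O(1)$ runs of $T$ on it. From now on assume $t\ge2$, so that $s\ge2^{800}$.

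> **Algorithm 3: Decondition**
> 1. Set $m=M/t$, $R=\lceil\sqrt s\,\rceil$ and $J=10qt$.
> 2. Draw $\mathrm{Poi}(m)$ ordinary samples, and let $A$ be the urn with one ball for each.
> 3. Let $K=\mathrm{Freeze}(A,R)$.
> 4. For each $j\in[J]$, perform $R$ independent executions of Thinned-Run$(A,K,p_j)$. Let $\hat Z_j$ be the fraction that accept.
> 5. Output ACCEPT if $\mathrm{Extrapolate}(\hat Z_1,\dots,\hat Z_J)\ge1/2$, and REJECT otherwise.

We have $m\le800qM/\log s$, and $T$ is executed $(J+1)R=O(\sqrt s\log s)$ times. In both cases we stop if the Poisson sample size exceeds 20 times its mean. This gives a worst-case sample bound and adds at most $1/20$ to the error probability.

Let $\mathcal G,w,\lambda,P$ be as in Lemma 1, and let $V=w+\mathrm{Poi}(t\lambda)$. Then $P(t)=\mathbb E[\mathrm{Acc}(V)\mid\mathcal G]$. We define two desirable events.

**The event $E_1$** is that $\Pr[V\text{ is accurate}\mid\mathcal G]\ge9/10$. By Item 1 of Lemma 1 and the bound $t\lambda\le MD$,
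$$\mathbb E\|V-MD\|_1\le\mathbb E|w|+\mathbb E\|\mathrm{Poi}(t\lambda)-t\lambda\|_1+t\,\mathbb E\|\lambda-mD\|_1\le(t+1)qR+\sqrt{sM}.$$
Since $(t+1)qR\le s\le\sqrt{sM}$, this is at most $\eta M/100$. Two applications of Markov's inequality give $\Pr[E_1]\ge9/10$.

**The event $E_2$** is that $\big|\sum_jc_j(\hat Z_j-P(p_j))\big|\le1/20$. Given $A$ and $K$, the estimate $\hat Z_j$ has mean $Z_{p_j}(A,K)$ and variance at most $1/(4R)$. By Item 2 of Lemma 1,
$$\mathbb E|\hat Z_j-P(p_j)|\le\frac{2^q\sqrt q+1/2}{\sqrt R}\le\frac{4^q}{\sqrt R}.$$
Using $q\le J/10$ and $J\le(\log s)/40$, we get
$$\mathbb E\Big|\sum_jc_j\big(\hat Z_j-P(p_j)\big)\Big|\le\frac{22^J4^q}{\sqrt R}\le32^Js^{-1/4}\le s^{-1/8}.$$
Hence $\Pr[E_2]\ge1-20s^{-1/8}\ge99/100$.

Assume that both events hold. By $E_2$ and Lemmas 4 and 5, Extrapolate returns a value within $1/20+1/50<1/10$ of $P(t)$.

**Completeness.** If $D\in\mathcal Y$, then $E_1$ gives $P(t)\ge\frac9{10}\cdot\frac23=\frac35$, so the algorithm accepts.

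**Soundness.** If $D\in\mathcal N$, then $E_1$ gives $P(t)\le\frac9{10}\cdot\frac13+\frac1{10}=\frac25$, so the algorithm rejects.

The total error probability is at most $\frac1{20}+\frac1{10}+\frac1{100}<\frac13$. This proves Theorem 1. ∎

### 4.2 An $\Omega(qN/\log N)$ lower bound

In this subsection we prove Theorem 2.

**Intuition.** We store a bit in the weight of a point. One pair query reveals a constant amount about the bit, whereas about $N/L$ ordinary samples reveal only $2^{-L}$. We arrange these bits in blocks of length $k\approx q$, which are either codewords or random strings. Pair queries can inspect an entire block. Ordinary samples must detect a correlation among $\Omega(k)$ bits, and this has strength $2^{-\Omega(kL)}$. It is invisible once $L$ is a large multiple of $(\log N)/k$.

**Lemma 6.** *There are absolute constants $\gamma\in(0,1)$ and $C_0\ge1$ such that, for every integer $L\ge2$, there are random variables $U_+,U_-$ with values in $[0,L^2]$ satisfying:*

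1. $\mathbb EU_+^l=\mathbb EU_-^l$ *for* $0\le l\le L$, *and* $\mathbb EU_\pm\le C_0$;
2. $\mathbb E\frac1{1+U_+}-\mathbb E\frac1{1+U_-}\ge\gamma$.

**Proof.** Let $X=\{j^2:0\le j\le L\}\cup\{2,3\}$. For $x\in X$, put $\omega_x=(L!)^2/\prod_{y\in X\setminus\{x\}}(y-x)$. By partial fractions,
$$\sum_{x\in X}\frac{\omega_x}{x+u}=\frac{(L!)^2}{\prod_{y\in X}(y+u)} .$$
Expanding at $u=\infty$ shows that $\sum_x\omega_xx^l=0$ for $0\le l\le L+1$. Setting $u=1$ gives
$$\sum_x\frac{\omega_x}{1+x}=\frac1{12\prod_{j=1}^L(1+j^{-2})}\ge\frac1{48}.$$

We now bound the weights. First, $\omega_0=1/6$. For $1\le j\le L$,
$$\prod_{0\le i\le L,\ i\ne j}|i^2-j^2|=\frac{(L-j)!\,(L+j)!}2\ge\frac{(L!)^2}2,$$
so $|\omega_{j^2}|\le2/|(j^2-2)(j^2-3)|$. Finally, $|\omega_2|$ and $|\omega_3|$ are at most $\prod_{j\ge2}(1-3/j^2)^{-1}<\infty$. Therefore $\sum_x|\omega_x|(1+x)\le C$ for an absolute constant $C$.

The positive and negative parts of $\omega$ have the same total mass, which lies in $[1/6,C]$. Normalize them to obtain the laws of $U_+$ and $U_-$. The lemma follows with $C_0=6C$ and $\gamma=1/(48C)$. ∎

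**The construction.** Let $C_1=100C_0$, $r=\lceil12C_1\rceil$ and $k=q-r$. Taking $q_0$ large ensures that $k\ge q/2$, and that $k$ and $N$ exceed any constants required below. Take $\mathcal C$ and $\delta$ from Fact C, with $|\mathcal C|\le e^{\gamma^2k/64}$.

Form $n=\lfloor N/(2k)\rfloor$ disjoint blocks of $k$ points, so that $N/4\le nk\le N/2$. Call the remaining points *reference points*. We generate a weight vector $w$ as follows.

- Every reference point has weight 1.
- Each block independently receives a string $z$. It is uniform in $\mathcal C$ under the *yes prior*, and uniform in $\{\pm1\}^k$ under the *no prior*.
- The $i$-th point of the block receives an independent weight distributed as $U_{z_i}$.

Put $D_w=w/|w|$. Let $\beta$ be the average of $\mathbb E\frac1{1+U_+}$ and $\mathbb E\frac1{1+U_-}$. For $b\in\{0,1\}^k$, define
$$\mathrm{score}(b)=\max_{z\in\mathcal C}\sum_{i=1}^kz_i(b_i-\beta).$$
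Changing one bit changes the score by at most 1.

The *ideal experiment* on $w$ picks a uniformly random block $x_1,\dots,x_k$. It then draws independent bits $b_i$ with means $1/(1+w(x_i))$.

Under the yes prior, given the block's codeword $z$, the terms $z_i(b_i-\beta)$ are independent with means at least $\gamma/2$. By Hoeffding's inequality, the score is below $3\gamma k/8$ with probability at most $e^{-\gamma^2k/32}$. Under the no prior, the bits are independent with mean $\beta$. The score then exceeds $\gamma k/8$ with probability at most $|\mathcal C|e^{-\gamma^2k/32}$. Both probabilities are at most $1/2000$.

Call $w$ *yes-typical* if $|w|\le C_1N$ and its ideal score is at least $3\gamma k/8$ with probability at least $19/20$. Call it *no-typical* if $|w|\le C_1N$ and its ideal score is at most $\gamma k/8$ with probability at least $19/20$. By Markov's inequality, each prior produces a typical vector of its own kind with probability at least $98/100$. Let $\mathcal Y$ and $\mathcal N$ consist of the distributions $D_w$ with $w$ yes-typical and no-typical, respectively.

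> **Algorithm 4: $\mathsf{PCOND}$-Test-Block**
> 1. Draw $r$ samples. Let $y$ be the first that is a reference point, and reject if there is none.
> 2. Pick a uniformly random block $x_1,\dots,x_k$. Query each pair $\{x_i,y\}$ once. Set $b_i=1$ if the answer is $y$, and $b_i=0$ otherwise.
> 3. Accept if and only if $\mathrm{score}(b)\ge\gamma k/4$.

**The algorithm is tolerant.** Set $\xi=\gamma/1000$ and $\eta=\xi^2/(2C_1)$. Let the input $D'$ be within distance $\eta$ of $D_w$ for a typical $w$, and put $w'=|w|D'$. Then $\|w'-w\|_1\le\xi^2N$.

The reference points have total $w'$-weight at least $N/4$, and hence probability at least $1/(4C_1)$. So Step 1 finds $y$ except with probability $e^{-3}<1/20$. At most $\xi N$ reference points have $|w'(y)-1|>\xi$, and their total $w'$-weight is at most $2\xi N$. The chosen $y$ is one of them with probability at most $8\xi$.

For any other $y$ and any block point $x$,
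$$\left|\frac{w'(y)}{w'(y)+w'(x)}-\frac1{1+w(x)}\right|\le\xi+|w'(x)-w(x)| .$$
We can therefore couple Step 2 with the ideal experiment so that the expected number of differing bits is at most $\xi k+\xi^2N/n\le5\xi k$. Except with probability $40\xi/\gamma$, fewer than $\gamma k/8$ bits differ.

The total error probability is at most $\frac1{20}+\frac1{20}+8\xi+40\xi/\gamma<\frac13$. So $\mathcal Y$ and $\mathcal N$ are disjoint, and Algorithm 4 solves the problem with tolerance $\eta$ using $q$ queries.

**Ordinary samples do not distinguish the priors.** Put $L=\lceil3\log N/(\delta k)\rceil$ and $\theta=1/(4eL)$. Since $k\le\log N$, we have $\theta=\Omega(q/\log N)$. Consider the count vector $\mathrm{Poi}(\theta w)$.

Let $Q_\pm$ be the law of $\mathrm{Poi}(\theta U_\pm)$. Expand the Poisson probabilities in powers of $\theta$. The terms of degree at most $L$ cancel by Lemma 6, so
$$\|Q_+-Q_-\|_1\le\sum_{l>L}\frac{(2\theta L^2)^l}{l!}\le\sum_{l>L}\Big(\frac L{2l}\Big)^l\le2^{-L}.$$
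Write $Q_\pm=\bar Q\pm\Delta$. Given $z$, the counts in a block have law $\bigotimes_i(\bar Q+z_i\Delta)$. Under the no prior this averages to $\bar Q^{\otimes k}$. Under the yes prior, Fact C removes all terms with between 1 and $\delta k$ factors of $\Delta$. The two laws for a block are therefore at $\ell_1$ distance at most $2^k2^{-L\delta k}\le N^{-2}$. Summing over the blocks, the laws of the entire count vector are within $1/N$ of each other.

Given $w$, the total count is Poisson with mean at least $\theta N/2$. By Chebyshev's inequality it is at least $\theta N/4$ with probability at least $99/100$. Given the total, listing the counted points in random order yields independent draws from $D_w$. An algorithm solving $(\mathcal Y,\mathcal N)$ with at most $\theta N/4$ samples would thus distinguish the two count vectors with advantage at least $\frac13-\frac6{100}>\frac1N$. This contradiction proves Theorem 2. ∎

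### 4.3 Estimating Lipschitz functionals

**Corollary 7.** *Fix $C\ge1$ and $\eta\in(0,1)$. Let $\Phi$ be a $[0,1]$-valued function of distributions over $[N]$ that is $C$-Lipschitz in total variation distance. If $q$ $\mathsf{COND}$ queries suffice to estimate $\Phi$ to within $\pm\epsilon$ with probability $2/3$, then $O(qN/\log N)$ ordinary samples suffice to estimate it to within $\pm(\epsilon+3\eta)$ with probability $2/3$.*

**Proof.** Let $\tau\in[0,1]$ be a multiple of $\eta$. Comparing the conditional estimate with $\tau$ solves the problem "$\Phi\ge\tau+\epsilon+2\eta$ versus $\Phi\le\tau-\epsilon-2\eta$" with tolerance $\eta/C$. Apply Theorem 1 for each $\tau$, reducing the error probability to $\eta/6$ by repetition. Output the largest accepted $\tau$, or 0 if there is none. ∎

For example, fix any partition of $[N]$, and let $D^\flat$ spread the mass of each part uniformly over that part. If the parts are the orbits of a group, then $D^\flat$ is the symmetrization of $D$. The functional $d_{\rm TV}(D,D^\flat)$ is 2-Lipschitz, and in general it is neither label-invariant nor additive over points.

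This functional is the average, over $x\sim D$, of the distance to uniformity of $D$ conditioned on the part containing $x$. By Fact E it can be estimated with $\mathrm{poly}(1/\epsilon)$ conditional queries. So $O(N/\log N)$ ordinary samples estimate it to any fixed accuracy, with a constant that does not depend on the partition.

## 5 An $\Omega(N)$ lower bound without tolerance

In this section we prove Theorem 3.

**Intuition.** Almost all the mass encodes the right-hand side of a sparse linear system. The remaining mass encodes a solution. Ordinary samples are unlikely to see the solution, but conditional queries can read it.

**The property.** Let $n$ be the largest multiple of 6 with $3n\le N$, and let $G$ be the matrix of Fact D. Designate $2n$ *data points* $(i,b)$ with $i\in[n]$ and $b\in\{0,1\}$. Let $\Pi$ be the set of all other points, and name $n$ of them $\langle j,b\rangle$ with $j\in[n/2]$ and $b\in\{0,1\}$.

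For $y\in\{0,1\}^n$ and $\mu\in\{0,1\}^{n/2}$, let $D_{y,\mu}$ give mass $(1-1/n)/n$ to each $(i,y_i)$ and mass $2/n^2$ to each $\langle j,\mu_j\rangle$. The property is
$$\mathcal P=\{D_{G\mu,\mu}:\mu\in\{0,1\}^{n/2}\}.$$

For any $D$, let $\bar D$ be obtained by merging $(i,0)$ with $(i,1)$ for each $i$, and merging $\Pi$ into a single point. A conditional query to $\bar D$ costs one conditional query to $D$. All members of $\mathcal P$ give the same merged distribution, which we call $\bar D^*$.

> **Algorithm 5: $\mathsf{COND}$-Test-System**
> 1. Using Fact E, test whether $\bar D=\bar D^*$, with distance $\epsilon/4$ and error probability $1/20$. Reject if this test rejects.
> 2. Draw $x\sim D$ and query $\Pi\cup\{x\}$ ten times. Let $a$ be the first answer in $\Pi$, and reject if there is none.
> 3. Repeat the following $h=\lceil12/\epsilon\rceil$ times.
>    - Draw a point from $D$. Reject unless it is a data point $(i,b)$.
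>    - For each $j$ with $G_{ij}=1$, *read* $j$ by querying $\{a,\langle j,0\rangle,\langle j,1\rangle\}$ a total of $\lceil\log(60h)\rceil$ times. The value read is the bit in the first answer of the form $\langle j,\cdot\rangle$. Reject if there is no such answer.
>    - Reject unless the three values read sum to $b$ modulo 2.
> 4. Accept.

The algorithm makes $\mathrm{poly}(1/\epsilon)$ queries, and every query set has positive mass.

**Completeness.** Let $D\in\mathcal P$. Since $D(\Pi)=1/n\ge D(x)$, Step 2 rejects with probability at most $2^{-10}$. The points $a$ and $\langle j,\mu_j\rangle$ have equal mass, so a reading returns $\mu_j$ except with probability $1/(60h)$. The total rejection probability is at most $\frac1{20}+2^{-10}+\frac hn+\frac1{20}$. This is below $1/3$ for large $N$.

**Soundness.** Let $D$ be $\epsilon$-far from $\mathcal P$. We may assume that $d_{\rm TV}(\bar D,\bar D^*)<\epsilon/4$, since otherwise Step 1 rejects with probability at least $19/20$.

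For any $\mu$, let $W_\mu=\{(i,(G\mu)_i):i\in[n]\}$. Then
$$\epsilon\le\sum_x\big(D(x)-D_{G\mu,\mu}(x)\big)_+\le1-D(W_\mu)+d_{\rm TV}(\bar D,\bar D^*),$$
so $D(W_\mu)\le1-3\epsilon/4$.

Fix $a$. In one round of Step 3, imagine reading every $j$ in advance and replacing unsuccessful readings by 0. This gives a random string $\mu$ that is independent of the point drawn in that round. The round passes only if the point lies in $W_\mu$. So all the rounds pass with probability at most $(1-3\epsilon/4)^h<1/3$.

**The lower bound for ordinary samples.** In the yes case, take $D_{G\mu,\mu}$ with $\mu$ uniform. In the no case, take $D_{y,0}$ with $y$ uniform.

At most $2^{n/2}\cdot2^{0.47n}$ strings lie within Hamming distance $n/10$ of the image of $G$. So with probability $1-o(1)$, the no distribution is at distance at least $(1-1/n)/10\ge1/20$ from $\mathcal P$.

Draw at most $\min\{\delta',1/10\}\cdot n$ samples. The probability that none lands in $\Pi$ is at least $9/10$, and it does not depend on $y$ or $\mu$. Conditioned on this event, the samples reveal the data bits at uniformly random indices, of which at most $\delta'n$ are distinct. By Fact D, the bits at these distinct indices are independent and uniform in both cases. The two sample distributions are therefore within total variation distance $1/10$, whereas a tester would need advantage $1/3-o(1)$. This proves Theorem 3. ∎

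## 6 Conclusion

For tolerant problems, a conditional query is worth $\Theta(N/\log N)$ ordinary samples in the worst case, until the total reaches the cost of learning. Pair queries already achieve this rate. Without tolerance, a constant number of conditional queries can be worth a linear number of samples.

Two questions remain. The first is the optimal dependence on $\eta$, since Theorems 1 and 2 match only for constant tolerance. The second concerns Algorithm 5, which uses a large query set to reach the solution without risking a query of mass zero. Pair queries cannot take this step. Under the convention of [CRS15], does every property with a constant-query $\mathsf{PCOND}$ tester, tolerant or not, have an $O(N/\log N)$-sample tester?
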